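# Information Design for Vehicle-to-Vehicle Communication Beyond All-or-Nothing Warnings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicle-to-vehicle (V2V) hazard warnings change how people drive, and so change the frequency of the accidents they report. For identical drivers and one kind of warning, the safest probability of displaying a warning is known to be 0 or 1. In the model of Gould and Brown, we show that this principle extends to heterogeneous drivers and graded warnings exactly when the V2V drivers' risk thresholds are unimodal. We then compare it with arbitrary signaling policies. If accident risk grows at most like the $k$th power of the reckless mass, the best all-or-nothing rule misses the optimum by a sharp worst-case factor $\rho_k\sim k/\ln k$, with $\rho_1=2$. We construct a public policy, depending only on $k$ and the detector, whose factor is $c_k\sim\ln k$, with $c_1\approx1.635$. No public policy based on this information has a better guarantee over all detectors. In the corrected model of Liu, Brown, and Paarporn, with public policies as the benchmark, the sharp factors $2$ and $c_1$ hold with no growth condition.

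## I. Introduction

Connected vehicles give engineers considerable control over what drivers know. Because drivers adapt to what they are told, the value of this control must be judged at equilibrium. In routing games, for instance, extra information can harm the drivers who receive it [1].

*Bayesian persuasion* studies how a sender should commit to disclosing information to a self-interested receiver [2]. Gould and Brown [3] brought this question to V2V warnings, in a model where driver behavior determines the accident probability. Their main theorem says that if cars display each received warning with probability $\beta$, then $\beta=0$ or $\beta=1$ minimizes accidents. Liu, Brown, and Paarporn [4] recently corrected the model's consistency equation. For detectors without false positives, they recovered the same dichotomy and identified the better endpoint.

Both results concern identical drivers and a one-parameter family of policies. This leaves open which populations obey the dichotomy, how much safety it gives up, and what should replace it.

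In this paper, we answer these three questions. Theorem 3.1 identifies unimodality as the exact condition for the dichotomy, extended to graded warnings, in the model of [3]. Theorem 3.4 computes its worst-case loss. Our main result, Theorem 3.8, gives an explicit policy with a strictly smaller worst-case loss, and shows that this loss is optimal for a designer who does not know the drivers or the risk function. The last two theorems require a growth condition in the model of [3], and are restricted to public policies in the model of [4].

Two ideas come from persuasion with a fixed prior. Kolotilin, Mylovanov, and Zapechelnyuk [5] showed that unimodality characterizes the optimality of upper censorship. We use a similar tangent-line argument for a different family of policies. Babichenko, Talgam-Cohen, Xu, and Zabarnyi [6] drew a disclosure threshold from a hyperbolic density to obtain additive regret at most $1/e$ against an unknown monotone receiver. Our density modifies theirs. In our setting the prior is endogenous and unknown to the designer, and the guarantee is a multiplicative bound on that prior.

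## II. Model and Performance Metrics

### A. Game Setup

Each member of a unit mass of drivers is either careful or reckless. Care costs $1$ if there is no accident, recklessness costs $r$ if there is one, and all other costs are zero. The cost $r$ may vary across drivers, subject to $r>r_0$ for a known $r_0\ge1$. Numerical values refer to $r_0=1$, the assumption of [3], [4].

A driver who assigns probability $\mu$ to an accident strictly prefers recklessness exactly when $\mu$ is below her *threshold* $\theta=1/(1+r)$. Put $\theta_0=1/(1+r_0)$. A mass $y$ of drivers has V2V equipment. The distribution function of $\theta$ is $F$ among these drivers and $F_{\rm n}$ among the rest.

A *detector* broadcasts a signal $s\in\{0,\dots,n\}$, with probability $t_s$ given an accident and $f_s$ otherwise. Signal $0$ means that nothing was detected, and the other signals are warnings of increasing strength:
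$$t_0<f_0,\qquad t_1,\dots,t_n>0,\qquad 1\le t_1/f_1\le\dots\le t_n/f_n\le\infty .$$
The *perfect detector* has $n=1$, $t_1=1$, and $f_1=0$.

A *policy* $\pi$ is a commonly known randomized map from signals to messages for V2V drivers. It is *public* if they all see the same message. A *personalized* policy may depend measurably on the driver's threshold.

The *display policy* $\beta\in[0,1]^n$ is the public policy that shows warning $s$ with probability $\beta_s$. In all other cases, including $s=0$, it leaves the screen blank. The policy $\beta^j$ always shows warnings $1,\dots,j$ and never shows the others. Thus $\beta^0$ is silence and $\beta^n$ is full disclosure.

Write $\mathbb P_1$ and $\mathbb P_0$ for the laws of a driver's message with and without an accident, and $L\in[0,\infty]$ for their likelihood ratio. At accident probability $P$, her posterior is
$$\mu=\frac{PL}{PL+1-P}.$$
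We set $\mu=0$ if $L=0$ and $\mu=1$ if $L=\infty$. Non-V2V drivers have $L=1$.

### B. Signaling Equilibrium

The *risk function* $p:[0,1]\to[0,1]$ is continuous and nondecreasing, with $p(0)<1$ and $p(1)>0$. Let $d$ be the mass of reckless drivers. In a *signaling equilibrium*, drivers best respond given $P$, and $P$ satisfies a consistency equation. We treat both versions:
$$P=p(\mathbb E\,d)\quad\text{(averaged model [3])},\qquad P=\mathbb E\,p(d)\quad\text{(realized model [4])}.$$
Expectations are taken at accident probability $P$.

We admit all policies in the averaged model, and public policies in the realized model. The models agree on public policies when $p$ is affine. The games of [3] are averaged games with $n=1$ and identical drivers.

Let $R_\pi(P,\theta)$ be the probability that a V2V driver with threshold $\theta$ has posterior below $\theta$. Let $\Phi_\pi(P)$ be the right side of the consistency equation when indifferent drivers are careful. In the averaged and realized models respectively,
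$$\Phi_\pi(P)=p\Big((1-y)(1-F_{\rm n}(P))+y\int R_\pi(P,\theta)\,dF(\theta)\Big),\tag{1}$$
$$\Phi_\pi(P)=\mathbb E\,g_P(\mu),\qquad g_P(\mu):=p\big((1-y)(1-F_{\rm n}(P))+y(1-F(\mu))\big).\tag{2}$$

**Proposition 2.1.** *Every admissible policy $\pi$ has a signaling equilibrium. All its equilibria, however ties are broken, have the same accident probability $P(\pi)\in(0,1)$. For every $P\in[0,1]$,*
$$P(\pi)\le P\iff\Phi_\pi(P)\le P.\tag{3}$$

The proof is in Appendix A.

### C. Research Objectives

We first minimize $P(\beta)$ over display policies. We then measure policies against the benchmark
$$P^*=\inf_{\pi\text{ admissible}}P(\pi),$$
which is available to a designer who knows the entire game.

As in price-of-anarchy analysis [7], we classify games by growth. For $k\ge1$, let $\mathcal G_k$ be the class of averaged games with
$$p(bd)\ge b^kp(d)\qquad\text{for all }b,d\in[0,1].\tag{4}$$
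Concave functions satisfy (4) with $k=1$. Polynomials with nonnegative coefficients satisfy it when their degree is at most $k$.

Let $\mathcal G_{\rm real}$ be the class of *all* realized games. Throughout, $\mathcal G$ denotes either $\mathcal G_k$ or $\mathcal G_{\rm real}$, and in the latter case we set $k=1$.

## III. Our Contributions

### A. Information Design with Display Policies

Call $F$ *unimodal* if it is convex on $[0,m]$ and concave on $[m,1]$ for some $m$. An atom at $m$ is allowed, so a population of identical drivers is unimodal.

**Theorem 3.1.** *Consider the property*
$$\min_{\beta\in[0,1]^n}P(\beta)=\min_{0\le j\le n}P(\beta^j).\tag{5}$$

1. *Property (5) holds in every averaged game with unimodal $F$. It also holds in every realized game in which each $g_P$ is first concave and then convex. In particular, it holds in both models when the V2V drivers are identical.*
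2. *If $F$ is not unimodal, then (5) fails in both models for some game with this $F$, with $y=1$, affine $p$, and $n=2$. If $F$ is also continuous, then $n=1$ suffices.*

For $n=1$, part 1 contains the dichotomy of [3] and extends that of [4, Lemma 8] to false positives. With graded warnings, it says that the warnings worth hiding are the *strongest* ones. Hiding them makes a blank screen less reassuring.

The proof has three steps:

- Lemma 3.2 solves the problem at a fixed accident probability.
- Lemma 3.3 finds a valley in any distribution that is not unimodal.
- Equivalence (3) carries both facts over to equilibrium.

**Lemma 3.2.** *Let $g$ be nonincreasing on $[0,1]$, concave on $[0,m]$, and convex on $[m,1]$. Fix $P\in(0,1)$, and let $V(\beta)=\mathbb E\,g(\mu)$ under display policy $\beta$. For every $\beta$, some $j$ satisfies $V(\beta^j)\le V(\beta)$.*

*Proof.* Put $q_s=Pt_s+(1-P)f_s$ and $\mu_s=Pt_s/q_s$. The blank screen has probability $q_\varnothing(\beta)\ge q_0>0$. Its posterior $\nu(\beta)$ is continuous in $\beta$, and
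$$\nu(\beta)\le P\le\mu_1\le\dots\le\mu_n.$$
Posteriors have mean $P$, so for any $\beta'$ Jensen's inequality gives
$$\nu(\beta')\ge m\implies V(\beta')\ge g(P)=V(\beta^0).\tag{6}$$
We may therefore assume $\nu(\beta)<m$.

Let $h$ be the right tangent line to $g$ at $\nu(\beta)$, and put $\Delta=g-h$. Then $\Delta\le0$ on $[0,m]$, and $\Delta$ is convex on $[m,1]$. Hence $\{\Delta\le0\}$ is an interval containing $0$, and the warnings with $\Delta(\mu_s)\le0$ are $1,\dots,j$ for some $j\ge0$. For every $\beta'$,
$$V(\beta')=\Psi(\beta')+q_\varnothing(\beta')\Delta(\nu(\beta')),\qquad \Psi(\beta'):=h(P)+\sum_{s\ge1}\beta'_sq_s\Delta(\mu_s).$$
The affine function $\Psi$ is minimized over $[0,1]^n$ at $\beta^j$, and $\Psi(\beta)=V(\beta)$. So every $\beta'$ on the segment from $\beta$ to $\beta^j$ with $\nu(\beta')\le m$ satisfies $V(\beta')\le V(\beta)$.

If $\nu(\beta^j)\le m$, we are done. Otherwise some $\beta'$ on the segment has $\nu(\beta')=m$, and (6) gives $V(\beta^0)\le V(\beta')\le V(\beta)$. ∎

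Write $S(x,x')=(F(x')-F(x))/(x'-x)$.

**Lemma 3.3.** *If $F$ is not unimodal, there are $x_0<x_1<x_2<x_3$ in $[0,1]$ with*
$$S(x_1,x_2)<\min\{S(x_0,x_1),\,S(x_2,x_3)\}.$$

The proof is in Appendix B.

*Proof of Theorem 3.1.* Given $\beta$, apply Lemma 3.2 at $P=P(\beta)$. Use $g=1-F$ in the averaged model and $g=g_P$ in the realized model. By (1) and (2), some $j$ has $\Phi_{\beta^j}(P)\le\Phi_\beta(P)\le P$, so $P(\beta^j)\le P(\beta)$. For identical V2V drivers, $g_P$ has at most one downward step and is otherwise constant, so it has the required shape. This proves part 1.

For part 2, take $y=1$ and $g=1-F$. It suffices to find $P$, a detector, and $\beta$ with $V(\beta)<V(\beta^j)$ for all $j$. Indeed, we can then set $p(d)=P+\eta(d-V(\beta))$ with $\eta>0$ small, and (3) gives $P(\beta)\le P<P(\beta^j)$.

Any posteriors $\mu_s$ with probabilities $q_s$ and mean $P$ are generated by the detector $t_s=q_s\mu_s/P$, $f_s=q_s(1-\mu_s)/(1-P)$. Take the points of Lemma 3.3 and put $P=x_2$. Give signals $0,1,2$ the posteriors $x_0,x_2,x_3$, with weights chosen so that signals $0$ and $1$ pool to the posterior $x_1$.

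The policy $\beta=(0,1)$ splits $x_2$ into $x_1$ and $x_3$. Since $S(x_1,x_2)<S(x_2,x_3)$,
$$V(\beta)<g(x_2)=V(\beta^0)=V(\beta^1).$$
The policy $\beta^2$ further splits $x_1$ into $x_0$ and $x_2$. This strictly raises $V$, because $S(x_0,x_1)>S(x_1,x_2)$.

If $F$ is continuous, the intermediate value theorem gives $v\in(x_2,x_3]$ with
$$S(x_1,x_2)<S(x_1,v)<S(x_0,x_1).$$
A slope over an interval is a weighted average of the slopes over its parts. Therefore $S(x_1,v)<\min\{S(x_0,v),S(x_2,v)\}$.

Now take $n=1$, $P=x_2$, $\mu_0=x_0$, and $\mu_1=v$. Then
$$V(\beta)=g(v)+(v-P)\,S(\nu(\beta),v),$$
and $\nu$ runs continuously from $\nu(0)=x_2$ to $\nu(1)=x_0$. The $\beta$ with $\nu(\beta)=x_1$ beats both endpoints. ∎

### B. The Cost of All-or-Nothing Warnings

Let $\rho_k>1$ be the unique solution of $\rho(1-1/\rho)^k=1$. Then $\rho_1=2$. As $k\to\infty$ we have $k\sim\rho_k\ln\rho_k$, so $\rho_k\sim k/\ln k$.

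**Theorem 3.4.** *Every game in $\mathcal G$ satisfies $P(\beta^0)\le\rho_kP^*$. Among games in $\mathcal G$ with $n=1$, this is sharp in two ways:*

1. *With identical drivers, the supremum of $\min_\beta P(\beta)/P^*$ is $\rho_k$.*
2. *With two types of driver, the supremum of $\min\{P(\beta^0),P(\beta^1)\}/\inf_\beta P(\beta)$ is $\rho_k$.*

In the worst case, then, optimizing $\beta$ gains nothing over silence. The upper bound follows from a lemma that compares policies one driver at a time.

**Lemma 3.5.** *Fix a game in $\mathcal G$, admissible policies $\pi,\pi'$, and $c>1$. Put $P'=P(\pi')$, $P=cP'$, and $b=c^{-1/k}$. Suppose that $P\ge1$, or that*
$$b\,R_\pi(P,\theta)\le R_{\pi'}(P',\theta)\qquad\text{for all }\theta\in(0,\theta_0].\tag{7}$$
*Then $P(\pi)\le cP(\pi')$.*

*Proof.* Assume $P<1$. By (3), it suffices to show $\Phi_\pi(P)\le c\,\Phi_{\pi'}(P')$. In $\mathcal G_k$, this follows from (1), (4), (7), and $F_{\rm n}(P)\ge F_{\rm n}(P')$.

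In $\mathcal G_{\rm real}$, we have $g_P\le g_{P'}$. The function $g_{P'}$ is nonnegative, nonincreasing, right-continuous, and constant on $[\theta_0,1]$. Hence
$$g_{P'}(\mu)=g_{P'}(1)+\int\mathbf 1\{\mu<\theta\}\,d\eta(\theta)$$
for a nonnegative measure $\eta$ on $(0,\theta_0]$. Integrating (7) against $\eta$, with $b=1/c$, proves the claim. ∎

Our lower bounds use the standard construction of [2]. For the perfect detector and $P<\theta$, the *padded policy for $(P,\theta)$* always warns of an accident, and warns falsely with probability $rP/(1-P)$. At accident probability $P$, a warning has posterior exactly $\theta$. This policy therefore has
$$R_\pi(P,\theta)=1-P/\theta.\tag{8}$$

**Example 3.6.** Take the perfect detector, $y=1$, a common threshold $\theta$, and $p(d)=\theta d^k$. At any $P<\theta$, every display policy leaves the screen blank with probability at least $1-\theta$, and drivers are then reckless. Thus $P(\beta)\ge\theta(1-\theta)^k$ for all $\beta$.

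By (3) and (8), the padded policy for $(\theta/\rho_k,\theta)$ has accident probability at most $\theta/\rho_k$. The ratio is at least $\rho_k(1-\theta)^k$, which tends to $\rho_k$ as $\theta\to0$.

**Example 3.7.** Fix $\gamma\in(1/\rho_k,1)$, and choose $\beta\in(0,1)$ with $(1-\beta\gamma)^k\le\gamma$. Put $\delta=(1-\gamma)/2$, take $0<\theta<\min\{\theta_0,\delta^k\}$, and set
$$P=\gamma\theta,\qquad y=1,\qquad t_1=1,\qquad f_1=\frac{\gamma-P}{1-P},\qquad p(d)=\theta(d/\delta)^k.$$
A mass $\delta$ of drivers has threshold $\theta$. The rest have threshold $\theta'=(1-\beta)P/(1-\beta\gamma)<\theta$.

At $P$, policy $\beta$ induces the posteriors $\theta$ and $\theta'$, the latter with probability $1-\beta\gamma$. Hence $\Phi_\beta(P)=\theta(1-\beta\gamma)^k\le P$, and $P(\beta)\le\gamma\theta$.

At any accident probability below $\theta$, silence leaves a mass of at least $\delta$ reckless. So does full disclosure, on average, since it gives posterior $0$ with probability at least $(1-\theta)(1-f_1)\ge\delta$. Both endpoints therefore have accident probability at least $p(\delta)=\theta$. The ratio is at least $1/\gamma$, which can be made arbitrarily close to $\rho_k$.

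*Proof of Theorem 3.4.* Apply Lemma 3.5 with $\pi=\beta^0$, any $\pi'$, and $c=\rho_k$, so that $b=1-1/\rho_k$. If $\theta\le P$, the left side of (7) is zero. If $\theta>P$, Markov's inequality gives $R_{\pi'}(P',\theta)\ge1-P'/\theta\ge b$.

The two examples prove sharpness. For $k=1$ they have linear $p$, so they apply to $\mathcal G_{\rm real}$ as well. ∎

### C. Information Design Without Knowledge of the Drivers

For $c>1$, define $\varepsilon=\varepsilon(c)\in(0,1/c)$ by
$$\varepsilon\Big(1+\frac{1-c\varepsilon}{r_0}\Big)^{r_0}=e^{1-c}.\tag{9}$$
With $x=c\varepsilon$, this reads $x(1+(1-x)/r_0)^{r_0}=ce^{1-c}$. The left side increases strictly from $0$ to $1$ for $x\in[0,1]$. The right side decreases strictly from $1$ to $0$ for $c\ge1$. So $\varepsilon(c)$ is well defined, and decreases continuously from $1$ to $0$.

It follows that $c(1-\varepsilon(c))^k$ increases strictly from $0$ to $\infty$. Let $c_k$ be the solution of
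$$c\,(1-\varepsilon(c))^k=1.\tag{10}$$
Since $\varepsilon(c)<1/c$, we have $c_k<\rho_k$. Equation (9) gives $e^{-c}\le\varepsilon\le e^{1-c}$. With (10), this yields $k=\Theta(e^{c_k}\ln c_k)$ as $k\to\infty$, so $c_k\sim\ln k$. Rounded values are:

| $k$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\rho_k$ | 2 | 2.62 | 3.63 | 6.06 | 29.9 |
| $c_k$ | 1.635 | 1.90 | 2.24 | 2.78 | 4.54 |

Put $a=1/c$ and $w_1=e^{1-c}\in(\varepsilon,1)$. On $[\varepsilon,1]$, define
$$\lambda(w)=\frac aw\max\Big\{1,\Big(\frac{w_1}{w}\Big)^{1/r_0}\Big\},\qquad\Lambda(w)=\int_\varepsilon^w\lambda(x)\,dx.$$
Lemma 4.1 shows that $\Lambda(1)=1-\varepsilon$. The *capped policy* $\pi_c$ is the following public policy.

1. On signal $s$, compute the randomized p-value $U=\sum_{j>s}f_j+f_sX$, where $X$ is uniform on $[0,1]$.
2. Independently draw $Z\in(\varepsilon,1]$ with density $\lambda/(1-\varepsilon)$.
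3. Display $W=\min\{w\in[Z,1]: w-\varepsilon\ge U\Lambda(w)\}$.

Small readings are alarming. The policy thus reports the strength of the evidence, subject to a random cap on how alarming the report can be. The scale in step 3 is the reciprocal of a tail average, a device familiar from the Azéma–Yor construction [8].

**Theorem 3.8.** *Let $\mathcal G$ be $\mathcal G_k$, or $\mathcal G_{\rm real}$ with $k=1$.*

1. *The policy $\pi_{c_k}$ depends only on the detector, $k$, and $r_0$. In every game in $\mathcal G$,*
$$P(\pi_{c_k})\le c_kP^*.$$
2. *For the perfect detector and $c<c_k$, no single public policy satisfies $P(\pi)\le cP^*$ in all games in $\mathcal G$. This remains true for games with $y=1$ and identical drivers, and with linear $p$ if $k=1$.*

A designer who knows neither $p$ nor the population can therefore guarantee more than one who knows everything but uses display policies. This is a worst-case comparison. The capped policy beats every display policy in Example 3.6 for small $\theta$, but it need not do so in every game. The proof is in Section IV.

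Full knowledge of the game would not improve the logarithmic rate. Let $c_k^\infty$ be defined by (10), with (9) replaced by its limit as $r_0\to\infty$:
$$\ln(1/\varepsilon)=c(1-\varepsilon),\qquad 0<\varepsilon<1/c.\tag{11}$$
Then $c_1^\infty=e/(e-1)$, and $c_k^\infty\sim\ln k$ by the same estimate as above.

**Proposition 3.9.** *The supremum over $\mathcal G_k$ of $\inf_{\pi\text{ public}}P(\pi)/P^*$ equals $c_k^\infty$.*

The proof is in Appendix C.

## IV. Proofs of Theorem 3.8

We first record the properties of $\lambda$. It is continuous and strictly decreasing, with $\lambda(1)=a$.

**Lemma 4.1.** *We have $\Lambda(1)=1-\varepsilon$ and*
$$\varepsilon\lambda(\varepsilon)=a(w_1/\varepsilon)^{1/r_0}=a+\frac{a-\varepsilon}{r_0}.\tag{12}$$
*Put $M(w)=\min\{\Lambda(w),(w-\varepsilon)\lambda(w)/a\}$. For all $w\in(\varepsilon,1]$ and $r\ge r_0$,*
$$M(w)+r\,(w\lambda(w)-a)\ge a-\varepsilon.\tag{13}$$

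*Proof.* Equation (12) restates (9). Integrating $\lambda$ and using (12) gives
$$\Lambda(w)+r_0(w\lambda(w)-a)=a-\varepsilon\qquad(\varepsilon\le w\le w_1).\tag{14}$$
Hence $\Lambda(w_1)=a-\varepsilon$, and $\Lambda(1)=a-\varepsilon+a(c-1)=1-\varepsilon$.

Jensen's inequality gives
$$1-\varepsilon\ge\int_\varepsilon^1\frac aw\,dw\ge\frac{2a(1-\varepsilon)}{1+\varepsilon},$$
so $2a\le1+\varepsilon$. Bernoulli's inequality applied to (9) gives $w_1/\varepsilon\ge2-\varepsilon/a$. Since
$$(2-\varepsilon/a)(1-a+\varepsilon)=1+\frac{(a-\varepsilon)(1+\varepsilon-2a)}a\ge1,$$
we obtain
$$1-\varepsilon/w_1\ge a-\varepsilon.\tag{15}$$

Suppose $w\ge w_1$. Then $w\lambda(w)=a$, $\Lambda(w)\ge a-\varepsilon$, and $(w-\varepsilon)\lambda(w)/a=1-\varepsilon/w$. So (13) follows from (15).

Suppose $w\le w_1$. The ratio $\Lambda(w)/((w-\varepsilon)\lambda(w))$ is the average of $x^{-1-1/r_0}$ over $[\varepsilon/w,1]$, so it increases with $w$. By (15), it is at most $1/a$ at $w_1$. Thus $M(w)=\Lambda(w)$, and (13) follows from (14) and $w\lambda(w)\ge a$. ∎

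The next lemma compares the capped policy with an arbitrary test for accidents.

**Lemma 4.2.** *Without an accident, $W$ is uniform on $[\varepsilon,1]$. With an accident, $\mathbb P_1(W\le w)=H(w)/(1-\varepsilon)$ for a Lipschitz function $H$ with $H(\varepsilon)=0$. In particular, the likelihood ratio of $W$ is $H'(W)$.*

*Let $B$ be a set of messages of any policy, with $\mathbb P_1(B)=\tau$ and $\mathbb P_0(B)\le\xi$, where $\xi>0$. Then*
$$H'(w)\ge\tau\min\{\lambda(w),1/\xi\}\ \text{ a.e.},\qquad H(w)\ge\tau\min\{\Lambda(w),(w-\varepsilon)/\xi\}.$$

*Proof.* Without an accident, $U$ is uniform on $[0,1]$. The function $T(\alpha)=\mathbb P_1(U\le\alpha)$ is nonnegative, nondecreasing, concave, and piecewise linear on $[0,1]$. It is therefore the minimum of finitely many lines $\kappa_i+\sigma_i\alpha$ with $\kappa_i,\sigma_i\ge0$.

By the Neyman–Pearson lemma [9], a test based on $s$ with false-positive probability $\alpha$ has true-positive probability at most $T(\alpha)$. Hence
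$$\kappa_i+\sigma_i\xi\ge\tau\qquad\text{for every }i.\tag{16}$$

Since $\lambda$ decreases, $\alpha(w)=(w-\varepsilon)/\Lambda(w)$ increases continuously to $\alpha(1)=1$. So $W\le w$ exactly when $Z\le w$ and $U\le\alpha(w)$. By independence, $\mathbb P_0(W\le w)=(w-\varepsilon)/(1-\varepsilon)$, and
$$H(w)=\Lambda(w)T(\alpha(w))=\min_i\{\kappa_i\Lambda(w)+\sigma_i(w-\varepsilon)\}.$$
At almost every $w$, we have $H'(w)=\kappa_i\lambda(w)+\sigma_i$ for some $i$. Both bounds now follow from (16). ∎

We can now make the comparison for an individual driver.

**Lemma 4.3.** *For every policy $\pi'$, every $P\in(0,1)$, and every $\theta\in(0,\theta_0]$,*
$$(1-\varepsilon)\,R_{\pi_c}(P,\theta)\le R_{\pi'}(aP,\theta).$$

*Proof.* Put $C=1-R_{\pi_c}(P,\theta)$ and $C'=1-R_{\pi'}(aP,\theta)$. We must show
$$(1-\varepsilon)C\ge C'-\varepsilon.\tag{17}$$
Let $r=1/\theta-1\ge r_0$ and $\ell=(1-P)/(rP)$. At accident probability $P$, we have $\mu\ge\theta$ exactly when $L\ge\ell$.

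Let $B$ be the set of this driver's messages under $\pi'$ whose posterior at $aP$ is at least $\theta$. Put $\tau=\mathbb P_1(B)$. Then
$$C'\le aP\tau(1+r).\tag{18}$$
If $\tau=0$, then (17) is immediate. Otherwise put $z=\ell/\tau$, so that
$$1-P=P\tau rz,\qquad P\tau(1+rz)\le1.\tag{19}$$

On $B$, the likelihood ratio is at least $(1-aP)/(raP)\ge\ell/a$. Thus $\mathbb P_0(B)\le a/z$. Lemma 4.2 with $\xi=a/z$ shows that $H'(w)\ge\tau z=\ell$ for almost every $w$ with $\lambda(w)\ge z$. There are three cases.

If $z\le a$, then $\lambda\ge z$ everywhere. So $C=1$, and (17) holds.

If $z\ge\lambda(\varepsilon)$, then (12) gives $\varepsilon(1+rz)\ge a(1+r)$. By (18) and (19), $C'\le\varepsilon$, and (17) holds.

Otherwise $z=\lambda(w)$ for some $w\in(\varepsilon,1)$. The posterior is at least $\theta$ on $\{W\le w\}$, and Lemma 4.2 gives $H(w)\ge\tau M(w)$. Using (13), (18), and (19),
$$\begin{aligned}(1-\varepsilon)C&\ge(1-P)(w-\varepsilon)+PH(w)\\&\ge P\tau\,[\,rz(w-\varepsilon)+M(w)\,]\\&\ge P\tau\,[\,a(1+r)-\varepsilon(1+rz)\,]\\&\ge C'-\varepsilon.\qquad∎\end{aligned}$$

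*Proof of Theorem 3.8, part 1.* For $c=c_k$, equation (10) says $1-\varepsilon=c^{-1/k}$. Lemma 4.3 then supplies (7) for every admissible $\pi'$. Apply Lemma 3.5 and take the infimum over $\pi'$. ∎

*Proof of Theorem 3.8, part 2.* Suppose a public policy $\pi$ achieves a factor $c<c_k$ in all the stated games. By enlarging $c$, we may assume $c>1$.

If $k=1$, we may also assume $c\ge3/2$, because $c_1>3/2$. To see this, note that $\frac12e^{1/2}<\frac32e^{-1/2}$. So at $c=3/2$, equation (9) forces $c\varepsilon>1/2$, and hence $c(1-\varepsilon)<1$.

Let $a,\varepsilon,w_1,\lambda$ correspond to $c$, and put $b=a^{1/k}$. For the likelihood ratio $L$ of $\pi$, define
$$u(\ell)=\mathbb P_0(L<\ell),\qquad I(\ell)=\int_0^\ell u(x)\,dx=\mathbb E_0(\ell-L)^+,\qquad J(\ell)=\ell-bI(\ell).$$
Then $J'=1-bu$ almost everywhere, and $\mathbb P_1(L<\ell)=\ell u(\ell)-I(\ell)$. Since $\mathbb E_0L\le1$, we have $I(\ell)\ge\ell-1$, and so
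$$J(\ell)-1\le(1-b)(\ell-1).\tag{20}$$

*Step 1: a constraint from each game.* Take $\ell>a$ and $r>r_0$. If $k=1$, require also that $r(\ell-a)\ge2a-1$. Put
$$\theta=\frac1{1+r},\qquad P=\frac1{1+r\ell},\qquad d^*=1-aP(1+r)>0.$$
We claim that $bR_\pi(P,\theta)\le d^*$.

Suppose not, so that $d^*/b<1$. Let $y=1$, give every driver cost $r$, and let $p(d)=aP(d/d^*)^k$. Note that $p(d^*/b)=P$.

If $k=1$, the extra requirement says exactly that $p(1)\le1$. If $k>1$, redefine $p$ on $[d^*/b,1]$ as $P(bd/d^*)^\eta$, with $\eta\in(0,k]$ small enough that $p(1)\le1$. In either case $p$ is strictly increasing and the game is in $\mathcal G$.

By (3) and (8), the padded policy for $(aP,\theta)$ shows that $P^*\le aP$. But $\Phi_\pi(P)=p(R_\pi(P,\theta))>P$. So $P(\pi)>P\ge cP^*$, a contradiction, and the claim holds.

Substituting $R_\pi(P,\theta)=P[(1+r)\ell u(\ell)-I(\ell)]$ into the claim gives
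$$\ell\,(1-bu(\ell))\ge a+\frac{J(\ell)-1}{1+r}.\tag{21}$$

*Step 2: large costs.* Letting $r\to\infty$ in (21) gives $1-bu(\ell)\ge a/\ell$ for all $\ell>a$. Since $u$ is nondecreasing, it vanishes on $[0,a]$, and $J(a)=a$. Integrating up to $\ell_1=\lambda(w_1)=ae^{c-1}$ yields
$$J(\ell_1)\ge a+a(c-1)=1.$$

*Step 3: small costs.* For $\ell\ge\ell_1$, inequality (21) holds for every $r>r_0$. Indeed, if $k=1$, then
$$r(\ell-a)\ge a(c-1)\ge a(2-c)=2a-1.$$
Letting $r\to r_0$ shows that $\ell^{-\theta_0}[a+\theta_0(J(\ell)-1)]$ is nondecreasing on $[\ell_1,\infty)$.

Put $\ell_2=\lambda(\varepsilon)$, so that $(\ell_2/\ell_1)^{\theta_0}=(w_1/\varepsilon)^{1/r_0}$. Comparing the values at $\ell_1$ and $\ell_2$, and using (12), we find
$$J(\ell_2)-1\ge(a-\varepsilon)(1+1/r_0)=\varepsilon(\ell_2-1)>0.$$
With (20), this gives $b\le1-\varepsilon$. Hence $c(1-\varepsilon(c))^k\ge1$, which contradicts $c<c_k$. ∎

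## V. Conclusion

In the model of [3], unimodality is the exact condition for all-or-nothing display of graded warnings to be optimal in the sense of (5). Even for identical drivers, display policies can be far from the safest policy. Under the growth condition (4), a randomly capped warning scale lowers the worst-case loss from about $k/\ln k$ to about $\ln k$. In the model of [4], it lowers the loss against public policies from $2$ to about $1.635$ for every risk function. We have considered accident probability only, and our policy uses a continuous scale. Its effect on social cost, and the best guarantee with a fixed number of warning levels, remain open.

## Appendix

### A. Proof of Proposition 2.1

Write $\Phi=\Phi_\pi$, and define $\Phi^+$ in the same way with indifferent drivers reckless. Varying the fraction of indifferent drivers who are reckless sweeps out $[\Phi(P),\Phi^+(P)]$ continuously, and all best responses give values in this interval. So $P$ is an equilibrium probability exactly when $\Phi(P)\le P\le\Phi^+(P)$.

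For $0<L<\infty$, the posterior is continuous and strictly increasing in $P$. For $L\in\{0,\infty\}$, it is constant and nobody is indifferent. By dominated convergence, $\Phi$ is right-continuous, and its left limit at $P>0$ is $\Phi^+(P)$.

Next, $\Phi$ is nonincreasing. Raising $P$ weakly reduces recklessness after each message. It also shifts weight from $\mathbb P_0$ to $\mathbb P_1$. Both $\mathbf 1\{\mu<\theta\}$ and $g_P(\mu)$ are nonincreasing functions $\varphi(L)$ of the likelihood ratio, and for any such function
$$\mathbb E_1\varphi-\mathbb E_0\varphi=\int(\varphi(L)-\varphi(1))\,(d\mathbb P_1-d\mathbb P_0)\le0.$$
So the shift of weight cannot increase $\Phi$ either.

Finally, $\Phi(0)=p(1)>0$ and $\Phi^+(1)=p(0)<1$. Therefore $\{P:\Phi(P)\le P\}=[\bar P,1]$ for some $\bar P\in(0,1)$. Taking left limits gives $\Phi^+(\bar P)\ge\bar P$, so $\bar P$ is an equilibrium probability. For $P<\bar P$, we have $\Phi(P)>P$. For $P>\bar P$, we have $\Phi^+(P)\le\Phi(\bar P)<P$. This proves uniqueness and (3). ∎

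### B. Proof of Lemma 3.3

Suppose there are no such points. Consider the slopes of $F$ over consecutive cells of the dyadic grid of mesh $2^{-N}$. A strict decrease in this sequence cannot be followed later by a strict increase. Otherwise, we could take the closest such pair and merge the equal-slope cells between them, which would produce the four points.

Hence $F$, restricted to the grid, is convex up to some point $m_N$ and concave after it. Let $m$ be a limit point of $(m_N)$. Then $F$ is convex on the dyadic points of $[0,m)$ and concave on those of $(m,1]$.

By right-continuity, $F$ is convex on $[0,m)$ and concave on $[m,1]$. Any jump at $m$ is upward, so convexity extends to $[0,m]$. Thus $F$ is unimodal. ∎

### C. Proof of Proposition 3.9

Let $c=c_k^\infty$ and $a=1/c$, and let $\varepsilon$ solve (11).

*Upper bound.* Fix a game and a policy $\pi'$. We may assume $P=cP(\pi')<1$. Let $\pi$ be the capped policy built with $\lambda(w)=a/w$, and with $f_s$ replaced by $q_s=Pt_s+(1-P)f_s$.

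By (11), $\Lambda(1)=1-\varepsilon$. The ratios $t_s/q_s$ have the same order as the ratios $t_s/f_s$. So the proof of Lemma 4.2 applies with $\mathbb P_0$ replaced by $\mathbb Q=P\,\mathbb P_1+(1-P)\mathbb P_0$. Under $\mathbb Q$, the reading $W$ is uniform, and the posterior is $PH'(W)$.

Fix $\theta$, and define $B$, $\tau$, and $C'$ as in Lemma 4.3. If $C'=0$, then (7) is immediate. Otherwise, note that $a\mathbb Q(B)\le C'$ and take $\xi=C'/a$. For almost every $w\le C'$, Lemma 4.2 and (18) give
$$PH'(w)\ge aP\tau/C'\ge\theta.$$
Hence $(1-\varepsilon)R_\pi(P,\theta)\le1-C'$, which is (7). Lemma 3.5 gives $P(\pi)\le cP(\pi')$.

*Lower bound.* Take the perfect detector, $y=1$, and thresholds uniform on $(0,v)$. Put
$$P=c\varepsilon v,\qquad p(d)=P\Big(\frac d{1-c\varepsilon}\Big)^k,$$
with $v\le\theta_0$ small enough that $p(1)\le1$.

Here $F$ is concave. At any accident probability below $P$, Jensen's inequality shows that every public policy leaves an expected reckless mass of at least $1-c\varepsilon$. So $P(\pi)\ge P$ for every public $\pi$.

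Now give each driver with $\theta>\varepsilon v$ the padded policy for $(\varepsilon v,\theta)$, and tell the others nothing. At accident probability $\varepsilon v$, equations (8) and (11) give an expected reckless mass of
$$\frac1v\int_{\varepsilon v}^v\Big(1-\frac{\varepsilon v}\theta\Big)d\theta=1-\varepsilon-\varepsilon\ln\frac1\varepsilon=(1-\varepsilon)(1-c\varepsilon).$$
The value of $p$ at this mass is $P(1-\varepsilon)^k=P/c=\varepsilon v$. By (3), $P^*\le P/c$. ∎
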